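\documentclass[journal,comsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\SU}{\mathit{SU}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_+}

\begin{document}

\title{Partial Neutrality in Internet Revenue Sharing: When Does It Beat Non-neutrality?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the revenue sharing model of Malik, Hanawal, Hayel and Nair, Content Providers (CPs) offer linear contracts to an Internet Service Provider (ISP) whose efforts raise their demands logarithmically. The non-neutral regime is the benchmark against which the cost of neutrality has been measured. We ask whether a rule lying between the two regimes can exceed this benchmark, and we study two kinds of rules. (i) Floor rules limit \emph{how much} the ISP discriminates. Soft neutrality, which bounds the ratio of efforts, never gives higher social utility than non-neutrality in a pure equilibrium. A guarantee to each CP of a fraction $\lambda\in(0,1)$ of the largest demand increment can do so in some market if and only if $\lambda<1/e$. (ii) Quota rules limit \emph{how many} CPs the ISP favors. For $n$ CPs with bounded revenue rates, quotas within classes of similar CPs bring every equilibrium, pure or mixed, within $O(n^{3/4})$ of the first best. No rule can multiply the non-neutral social utility by more than $4/3$, and quotas approach this factor. Under both kinds of rules, any gain goes to the ISP and not to the CPs as a group.
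\end{abstract}

\section{Introduction}

An Internet Service Provider (ISP) that adds capacity or caches bears the cost, while much of the benefit goes to Content Providers (CPs). Revenue sharing returns part of this benefit to the ISP. Malik, Hanawal, Hayel and Nair \cite{MHHN} model it as a moral hazard problem. Each CP offers the ISP a fraction of its revenue, and the ISP then chooses an effort for each CP. The efforts must be equal in the neutral regime and are unrestricted in the non-neutral regime. They find that social utility is higher without neutrality, analytically for symmetric CPs and numerically for two asymmetric CPs. They end by asking how a regulator could avoid this loss. In \cite{soft} they propose soft neutrality, under which efforts may differ but not widely, as a way to reduce it.

In this discussion the non-neutral regime serves as the level that a good regulation should try to recover. Yet it is itself inefficient. Each CP keeps a margin, so the ISP receives less than the full return on its effort and invests too little. We therefore ask the following question. \emph{Can a rule that allows equal treatment, and prohibits only some forms of discrimination, give higher social utility than no rule at all?} The regulator does not set shares, pay subsidies or require any investment. It only removes some unequal effort profiles from the ISP's choice set.

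The answer depends on what is removed. We keep the model of \cite{MHHN}, with its linear contracts and logarithmic demand, and prove the following.
\begin{itemize}
\item Soft neutrality never beats non-neutrality in a pure equilibrium. This holds for every number of CPs, all revenue rates and every permitted ratio of efforts (Corollary~\ref{cor:soft}).
\item Suppose instead that each CP is guaranteed a fraction $\lambda\in(0,1)$ of the largest expected demand increment. This rule beats non-neutrality in a pure equilibrium of some market if and only if $\lambda<1/e$ (Theorem~\ref{thm:threshold}).
\item Suppose that the ISP must treat $m$ CPs of its choice equally, and may treat the others better. With bounded rates and $m=\lceil\sqrt n\rceil$, no equilibrium, pure or mixed, falls more than $O(n^{3/4})$ below the non-neutral social utility. For symmetric CPs every equilibrium is within $O(n^{3/4})$ of the first best (Theorem~\ref{thm:quota} and Corollary~\ref{cor:quota}).
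\item If the regulator can sort CPs into classes with similar rates, the first best is attained up to $O(n^{3/4})$ in every market with bounded rates, again in every equilibrium (Theorem~\ref{thm:classes}).
\item The supremum of the factors by which a rule can beat non-neutrality is exactly $4/3$ (Theorem~\ref{thm:43}). None of the rules above raises the total surplus of the CPs (Proposition~\ref{prop:cp}).
\end{itemize}

Section~\ref{sec:problem} gives the model. Floor rules are studied in Section~\ref{sec:floor} and quota rules in Section~\ref{sec:quota}. Section~\ref{sec:conclusion} discusses the consequences for regulation. All proofs are in the appendix.

\subsection{Related works}
The closest works are \cite{MHHN} and \cite{soft}. The latter shows that soft neutrality reduces the loss caused by strict neutrality, and that bargaining among CPs helps further. We know of no earlier comparison of soft neutrality with non-neutrality that covers all markets, and of no rule shown to exceed the non-neutral social utility in this model. The case of one CP and several ISPs is treated in \cite{multiISP}. The game of \cite{MHHN} is one of common agency \cite{BW}.

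Other models of net neutrality consider restrictions on the ISP's menu of qualities \cite{HK}, the sale of priority to one of two CPs \cite{CK}, and safeguards for the slow lane of a two-tier network \cite{NZ}. Recent work on fair contracts \cite{equalpay,nondisc} bounds the cost of equal or nearly equal payments from one principal to many agents. Here there are many principals, and the constraint is on the agent's action.

The inefficiency of the non-neutral regime is double marginalization \cite{Spengler}, and the constant $3/4$ in Lemma~\ref{lem:w} is its familiar value for linear demand. The idea that scarce slots make suppliers compete is also known. Marx and Shaffer \cite{MS} study it for shelf space. Tan et al.\ \cite{Tan} show that a retailer can reduce double marginalization by limiting its capacity, even when its suppliers have independent demands. Proposition~\ref{prop:pure} is an equilibrium of this Bertrand type. A neutrality rule, however, excludes nobody. The CPs without a fast lane share a service level that they can finance and on which they can free-ride, so losing a lane need not be a threat. Theorem~\ref{thm:quota} shows that for large $m$ the threat is effective in every equilibrium, for arbitrary bounded rates. Our use of a tangent inequality to bound welfare changes is in the spirit of Varian \cite{Varian}.

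\section{Problem Description}
\label{sec:problem}

There are $n$ CPs and one ISP. An effort $a_i\ge0$ for $\CP_i$ costs the ISP $ca_i$ and raises the expected demand of $\CP_i$ by
\[q_i=\log(1+a_i).\]
We call $q_i$ the \emph{service level} of $\CP_i$. A unit of demand earns $\CP_i$ the rate $r_i>0$, and a \emph{market} is a vector of rates $r_1\ge\dots\ge r_n$. We choose the unit of money so that $c=1$. We write $x^+=\max\{x,0\}$ and $\log^+x=\log\max\{x,1\}$.

\subsection{Utilities and rules}
The CPs simultaneously choose revenue shares $\beta_i\in[0,1]$. We work with the \emph{offers} $b_i=\beta_ir_i\in[0,r_i]$. The ISP sees the offers and chooses $q$. The utilities are
\[U_i=(r_i-b_i)q_i,\qquad U_{\rm ISP}=\sum_i\big(b_iq_i-e^{q_i}+1\big).\]
As in the comparisons made in \cite{MHHN}, we drop the participation constraint and measure the ISP's utility by its expected earnings. Demand noise is additive and does not affect the ISP's choice. Social utility is
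\[\SU=\sum_iS(r_i,q_i),\qquad S(r,q):=rq-e^q+1 .\]

A \emph{rule} is a closed set $A\subseteq\Rp^n$ that contains every vector $(t,\dots,t)$ with $t\ge0$. The ISP maximizes $U_{\rm ISP}$ over $A$, breaking ties in a fixed measurable way. The smallest rule is the neutral regime and the largest is the non-neutral regime. An \emph{equilibrium} is a Nash equilibrium of the resulting game among the CPs. It may be mixed unless we call it pure, and in that case $\SU$ denotes expected social utility.

\subsection{Non-neutral regime and first best}
Define
\[\theta(q)=(1+q)e^q,\qquad \omega(q)=\frac{q}{2+q}.\]
In the non-neutral regime the ISP sets $q_i=\log^+b_i$. A CP with rate $r$ therefore induces the unique maximizer $q^{NN}(r)$ of $(r-e^q)q$ over $q\ge0$. It is $0$ for $r\le1$, and it solves $\theta(q)=r$ for $r\ge1$. This is the share $1/W(er)$ of \cite[Theorem~1]{MHHN}, where $W$ is the Lambert function. The socially optimal level is $\log^+r$. Put $q_i^{NN}=q^{NN}(r_i)$ and
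\[w(r)=S(r,q^{NN}(r)),\qquad f(r)=S(r,\log^+r).\]
The non-neutral and first-best social utilities are $\SU^{NN}=\sum_iw(r_i)$ and $\SU^{FB}=\sum_if(r_i)$.

\begin{lemma}\label{lem:w}
For all $r>0$ and $q\ge0$, the following hold.
\begin{enumerate}
\item $S(r,q)-w(r)\le\omega(q)\,(\theta(q)-r)$.
\item $S(r,q)-w(r)\le qe^{q-1}$.
\item $w(r)\ge\frac34f(r)$. Moreover, $w(r)/f(r)\to\frac34$ as $r\downarrow1$.
\end{enumerate}
\end{lemma}

\section{Floor Rules}
\label{sec:floor}

A floor rule ties the worst service level to the best one:
\[A_g=\{q\in\Rp^n:\ \min_iq_i\ge g(\max_iq_i)\}.\]
We assume that $g$ is convex and twice continuously differentiable on $\Rp$, with $g(0)=0$ and $0<g(t)<t$ for $t>0$.

Such a rule has two opposite effects. It can lift weak CPs above their non-neutral levels, which are inefficiently low. It also makes service more expensive for strong CPs, who then buy less of it. The following condition ensures that the second effect wins.

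\begin{thm}\label{thm:floor}
Let $\Psi(t)=\omega(t)\big[g'(t)+tg''(t)+tg'(t)^2\big]$, and suppose that
\begin{equation}\label{eq:cond}
\Psi(t)\ge\max\{g(t)/e,\ \omega(g(t))\}\quad\text{for all }t>0 .
\end{equation}
Then, in every market, every pure equilibrium under $A_g$ satisfies $\SU\le\SU^{NN}$.
\end{thm}

The theorem bounds all pure equilibria. It does not assert that one exists in every market.

\subsection{Floors on effort}
We take the soft-neutral regime of \cite{soft} in the form $\min_ia_i\ge\rho\max_ia_i$, where $\rho\in(0,1)$. This is the floor rule with $g(t)=\log(1-\rho+\rho e^t)$.

\begin{cor}\label{cor:soft}
For every $\rho\in(0,1)$ and every market, every pure equilibrium of the soft-neutral regime satisfies $\SU\le\SU^{NN}$.
\end{cor}

Thus even a regulator who knows all the rates and tunes $\rho$ to them cannot improve on non-neutrality in a pure equilibrium.

\subsection{Floors on demand}
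Since effort is hidden, it is natural to state the guarantee in terms of its effect on demand. The \emph{$\lambda$-proportional rule} requires $\min_iq_i\ge\lambda\max_iq_i$. Like soft neutrality, it moves from the non-neutral to the neutral regime as its parameter goes from $0$ to $1$. It nevertheless behaves differently.

\begin{thm}\label{thm:threshold}
Consider the $\lambda$-proportional rule with $\lambda\in(0,1)$.
\begin{enumerate}
\item If $\lambda\ge1/e$, then in every market every pure equilibrium satisfies $\SU\le\SU^{NN}$.
\item If $\lambda<1/e$, then there is a market with two CPs that has exactly one equilibrium. This equilibrium is pure and satisfies $\SU>\SU^{NN}$.
\end{enumerate}
\end{thm}

The threshold arises as follows. When the floor $s$ is high, lifting a free rider to it adds at most about $se^s/e$ to social utility, and the maximum occurs for a CP that would have chosen about $s-1$ alone. Financing the floor lowers the contribution of the strong CP by about $\lambda se^s$. The markets that we construct for Part 2 are extremely asymmetric, and the relative gain in them is small. Substantial gains come from the rules of the next section.

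\section{Quota Rules}
\label{sec:quota}

For an integer $1\le m\le n$, the quota rule is
\[Q_m=\{q\in\Rp^n:\ q_i=\min_jq_j\text{ for at least $m$ indices }i\}.\]
The ISP may give fast lanes, of any speeds, to at most $n-m$ CPs. The others receive a common \emph{baseline} level. The rule $Q_1$ is the non-neutral regime and $Q_n$ is the neutral regime.

\subsection{Equilibrium contracts}
Rank the CPs by their offers, with the smaller index ranked higher in a tie.

\begin{lemma}\label{lem:response}
Let $B$ be the set of the $m$ lowest-ranked CPs. An optimal response of the ISP under $Q_m$ is to give $q_i=\log^+b_i$ to each $i\notin B$, and to give each $i\in B$ the level
\[d(b)=\log^+\Big(\frac1m\sum_{j\in B}b_j\Big).\]
\end{lemma}

We assume that the ISP uses this response. Let $b_i^{NN}=e^{q_i^{NN}}$ if $r_i>1$, and $b_i^{NN}=0$ otherwise.

\begin{proposition}\label{prop:pure}
Let $k=n-m$ and suppose that $m\ge2r_{k+1}$. Then
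\[b_i=\begin{cases}\max\{b_i^{NN},r_{k+1}\}&\text{if }i\le k,\\ r_{k+1}&\text{if }i=k+1,\\0&\text{if }i>k+1\end{cases}\]
is a pure equilibrium under $Q_m$. If all rates equal $r$, its social utility is $(1-m/n)\SU^{FB}$.
\end{proposition}

For example, let all rates be $1.5$ and let $m=3$. Here $f(1.5)\approx0.1082$ and $w(1.5)\approx0.0820$. Requiring equal treatment of just three CPs gives an equilibrium that beats non-neutrality whenever $n\ge13$. For $n=100$ the gain is about $28\%$.

\subsection{The effect of the number of CPs}
Proposition~\ref{prop:pure} describes only one equilibrium, and it relies on a losing CP that offers its whole revenue. The CPs might instead randomize, or finance a positive baseline. The next result gives a guarantee that does not depend on which equilibrium is played.

\begin{thm}\label{thm:quota}
For every $R>1$ there is a constant $K$ with the following property. Let all rates be at most $R$, and let $1\le m\le n$. Let $p$ be the $\lceil m/2\rceil$-th smallest rate, and put
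\[q_i^*=\max\{q_i^{NN},\ \log^+\min\{p,r_i\}\}.\]
Then every equilibrium under $Q_m$, pure or mixed, satisfies
\[\SU\ge\sum_iS(r_i,q_i^*)-K\Big(m+\frac n{\sqrt m}\Big).\]
\end{thm}

The quota thus does about as well as a minimum offer of $p$. The regulator need not know $p$, because competition for the lanes produces it. From now on, the constants in $O(\cdot)$ depend only on $R$.

\begin{cor}\label{cor:quota}
Let all rates be at most $R$, and let $m=\lceil\sqrt n\rceil$. Every equilibrium under $Q_m$ has the following properties.
\begin{enumerate}
\item $\SU\ge\SU^{NN}-O(n^{3/4})$.
\item If the rates are equal, then $\SU\ge\SU^{FB}-O(n^{3/4})$.
\item Let $1<r_0\le r'<r_0(1+\log r_0)$ and $\alpha>0$. If all rates are at least $r_0$, and at least $\alpha n$ of them are at most $r'$, then $\SU\ge\SU^{NN}+\delta n-O(n^{3/4})$. Here $\delta>0$ depends only on $r_0$, $r'$ and $\alpha$.
\end{enumerate}
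\end{cor}

This rule depends only on $n$. By Proposition~\ref{prop:pure} it has a pure equilibrium once $n\ge4R^2$. Part 2 contrasts with \cite[Theorem~4]{MHHN}. Equal treatment of all $n$ symmetric CPs drives the social utility per CP to zero, whereas equal treatment of $\lceil\sqrt n\rceil$ of them drives it to the first best.

A regulator who knows the rates approximately can obtain the same conclusion for asymmetric CPs. A \emph{class-wise quota rule} partitions the CPs into classes and imposes a separate quota rule on each class.

\begin{thm}\label{thm:classes}
For every market with rates at most $R$, there is a class-wise quota rule under which a pure equilibrium exists and every equilibrium satisfies
\[\SU\ge\SU^{FB}-O(n^{3/4}).\]
The rule uses only the information of which of $\lceil n^{1/4}\rceil$ equal subintervals of $(0,R]$ contains each rate.
\end{thm}

\subsection{Comparison with the non-neutral regime}
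We can now determine how much a rule can gain.

\begin{thm}\label{thm:43}
Under every rule and in every market, every equilibrium satisfies $\SU\le\frac43\SU^{NN}$. For every $\epsilon>0$, there are a symmetric market and a quota rule such that a pure equilibrium exists and every equilibrium satisfies $\SU>(\frac43-\epsilon)\SU^{NN}$.
\end{thm}

It remains to see who receives the gain. Call a rule \emph{scalable} if $q\in A$ implies $tq\in A$ for all $t\in[0,1]$. Quota rules and class-wise quota rules are scalable. So are floor rules, since they are convex and contain $0$.

\begin{proposition}\label{prop:cp}
Under a scalable rule and for any offers, the total surplus of the CPs is at most its non-neutral equilibrium value. The inequality is strict unless $q_i=q_i^{NN}$ for all $i$.
\end{proposition}

\section{Conclusions and Regulatory Issues}
\label{sec:conclusion}

Non-neutrality is not the best regime in the revenue sharing model of \cite{MHHN}. Bounding the ratio of efforts never improves on it in a pure equilibrium, and bounding the ratio of demand increments can do so only below the threshold $1/e$. Limiting the number of fast lanes, class by class, removes almost all the inefficiency of a large market with bounded rates.

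The improvement has a distributional cost. A quota works by making the baseline unattractive, which is far from the usual purpose of neutrality. Moreover, \cite{MHHN} asks for a regulation that leaves every player at least as well off as without neutrality. By Proposition~\ref{prop:cp}, no scalable rule that changes the service levels achieves this by itself. Where a quota raises social utility, lump-sum transfers from the ISP could compensate the CPs. We leave open whether Theorem~\ref{thm:floor} extends to mixed equilibria, and what the optimal error term in Theorem~\ref{thm:classes} is.

\appendix

\subsection{Proof of Lemma \ref{lem:w}}
{\it Part 1:} We have $w=0$ on $(0,1]$. At $r=\theta(q)$,
\[w'(r)=q+\frac{r-e^q}{\theta'(q)}=q+\omega(q).\]
This is increasing in $q$ and vanishes at $q=0$, so $w$ is convex and continuously differentiable. Hence
\[w(r)\ge w(\theta(q))+(q+\omega(q))(r-\theta(q))\]
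for all $r>0$. Since $S(r,q)=w(\theta(q))+q(r-\theta(q))$, the claim follows.

{\it Part 2:} If $r\le1$, then $S(r,q)\le0=w(r)$. Otherwise let $v=q^{NN}(r)$ and $t=q-v$. Then
\[S(r,q)-w(r)=(1+v)e^vt-e^v(e^t-1)\le ve^vt .\]
This is nonpositive if $t\le0$. If $t>0$, it is at most $qe^q\,te^{-t}\le qe^{q-1}$.

{\it Part 3:} Both functions vanish on $(0,1]$. At $r=\theta(q)$ we have $f'(r)=\log r=q+\log(1+q)$, so
\[4w'(r)-3f'(r)=q+\frac{4q}{2+q}-3\log(1+q).\]
The right side vanishes at $q=0$, and its derivative is
\[\frac{q^3+2q^2+4q}{(1+q)(2+q)^2}\ge0 .\]
Thus $4w\ge3f$. As $q\downarrow0$ we have $w'\sim3q/2$ and $f'\sim2q$, which gives the limit. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:floor}}
{\it The ISP's response.} By convexity, $g'(t)\ge g(t)/t>0$ for $t>0$. The set $A_g$ is closed and convex, and $U_{\rm ISP}$ is strictly concave with bounded upper level sets. The response is therefore unique and continuous in $b$.

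The set $A_g$ is the union of the boxes $[g(t),t]^n$ over $t\ge0$. On such a box the ISP chooses
\begin{equation}\label{eq:clip}
q_i=\min\{t,\max\{g(t),\log b_i\}\},
\end{equation}
where $\log0=-\infty$. For $t>0$, the derivative in $t$ of the resulting utility is
\[\Phi(t,b)=\sum_i(b_i-e^t)^+-g'(t)\sum_i(e^{g(t)}-b_i)^+ .\]
This is continuous and nonincreasing in $t$. Two facts follow.
\begin{itemize}
\item If $t>0$ and $\Phi(t,b)=0$, the response is \eqref{eq:clip}.
\item If the response has largest level $T>0$, then the box $[g(T),T]^n$ is optimal, so $\Phi(T,b)=0$.
\end{itemize}

Fix a pure equilibrium $b$ with response $q$ and $T=\max_iq_i$. If $T=0$, then $\SU=0\le\SU^{NN}$. Assume $T>0$, and put
\[x=e^T,\qquad s=g(T),\qquad y=e^s .\]
We write $g'$ and $g''$ for the derivatives at $T$. Let $H=\{i:b_i>x\}$ and $L=\{i:b_i<y\}$, and let $M$ contain the other CPs. With $D=\sum_{j\in L}(y-b_j)$, the equation $\Phi(T,b)=0$ reads
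\begin{equation}\label{eq:balance}
\sum_{i\in H}(b_i-x)=g'D .
\end{equation}
In particular, $H$ is empty if and only if $L$ is. The left derivative of $\Phi(\cdot,b)$ at $T$ is $-\kappa$, where
\begin{equation}\label{eq:kappa}
\kappa=x\,|\{i:b_i\ge x\}|+g''D+g'^2y|L| .
\end{equation}
Let $\Delta_i=S(r_i,q_i)-w(r_i)$. We show that $\sum_i\Delta_i\le0$.

{\it CPs in $M$.} Here $q_i=\log b_i>0$. Let $\CP_i$ lower its offer slightly to $b'$. If $b_i>y$, then $\Phi(T,\cdot)$ stays zero and its new level is $\log b'$. If $b_i=y$, the new largest level still exceeds $s$ by continuity, so by \eqref{eq:clip} its new level is at least $\log b'$. In both cases the equilibrium condition gives
\[(r_i-b')\log b'\le(r_i-b_i)\log b_i .\]
Letting $b'\uparrow b_i$, we get $(r_i-b_i)/b_i\ge\log b_i$, that is, $r_i\ge\theta(q_i)$. Lemma~\ref{lem:w}(1) gives $\Delta_i\le0$.

{\it CPs in $H$.} For $t<T$ close to $T$, the offer $b_i-\Phi(t,b)$ is feasible and exceeds $e^t$. It makes $\Phi(t,\cdot)$ vanish, and so earns $\CP_i$
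\[\big(r_i-b_i+\Phi(t,b)\big)\,t .\]
The left derivative of this expression at $T$ must be nonnegative. Hence $r_i-b_i\ge\kappa T$, or equivalently
\[r_i-\theta(T)\ge(b_i-x)+T(\kappa-x).\]
Summing over $H$, and using \eqref{eq:balance}, \eqref{eq:kappa} and $y|L|\ge D$, we obtain
\[\sum_{i\in H}(r_i-\theta(T))\ge(g'+Tg''+Tg'^2)D .\]
This also holds when $H$ is empty, since then $D=0$. By Lemma~\ref{lem:w}(1),
\begin{equation}\label{eq:H}
\sum_{i\in H}\Delta_i\le-\Psi(T)D .
\end{equation}

{\it CPs in $L$.} Here $q_j=s$. We claim that
\begin{equation}\label{eq:L}
\Delta_j\le\Psi(T)(y-b_j).
\end{equation}
If $b_j=0$, then Lemma~\ref{lem:w}(2) and \eqref{eq:cond} give $\Delta_j\le sy/e\le\Psi(T)y$.

Let $b_j>0$. For $t<T$ close to $T$, the offer $b_j-\Phi(t,b)/g'(t)$ is feasible and below $e^{g(t)}$. It makes $\Phi(t,\cdot)$ vanish, and so earns $\CP_j$
\[\big(r_j-b_j+\Phi(t,b)/g'(t)\big)\,g(t).\]
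Again the left derivative at $T$ is nonnegative, so
\[r_j-b_j\ge\kappa s/g'^2\ge sy .\]
Thus $\theta(s)-r_j\le y-b_j$. Lemma~\ref{lem:w}(1) gives $\Delta_j\le\omega(s)(y-b_j)$, and \eqref{eq:L} follows from \eqref{eq:cond}.

Summing \eqref{eq:L} over $L$ and adding \eqref{eq:H} and the bounds for $M$ gives $\sum_i\Delta_i\le0$. \hfill\IEEEQED

\subsection{Proof of Corollary \ref{cor:soft}}
For $g(t)=\log(1-\rho+\rho e^t)$ we have $g(0)=0$, $0<g'<1$ and $g''=g'(1-g')>0$. So $g$ defines a floor rule, and
\[\Psi(t)=\frac{1+t}{2+t}\,tg'(t)\ge\frac{g(t)}2 .\]
Since $g/2$ is at least both $g/e$ and $\omega(g)$, Theorem~\ref{thm:floor} applies. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:threshold}}
{\it Part 1:} With $s=g(t)=\lambda t$ we have $\Psi(t)=s(1+s)/(2+t)$. If $\lambda\ge1/e$, then $t\le es$. Hence $2+t\le e(1+s)$ and $2+t\le2+3s\le(1+s)(2+s)$. These two inequalities give \eqref{eq:cond}.

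{\it Part 2:} Fix $\lambda<1/e$ and let $T$ be large. Put $x=e^T$, $s=\lambda T$, $y=e^s$ and $\xi=\lambda y(1+s)$. Consider the market
\[r_1=\theta(T)+\xi,\qquad r_2=\theta(s-1)=sy/e .\]
As $T\to\infty$, both $\xi$ and $r_2$ are $o(x)$. We may assume that $s\ge2$, $\xi\le x$ and $1<r_2<x/4$.

We first describe the response when $b_1>x/2$. Let $t=t(b_1,b_2)>0$ be the unique solution of
\[e^t+\lambda(e^{\lambda t}-b_2)^+=b_1 .\]
Then $b_1\ge e^t\ge b_1/2>x/4>b_2$. Thus $\Phi(t,b)=0$, and \eqref{eq:clip} gives $q_1=t$ and $q_2=\max\{\lambda t,\log b_2\}$. Let $t_0=t(b_1,0)$. Comparing the equations for $t$ and $t_0$ gives $t\ge t_0$ and $e^t-e^{t_0}\le b_2$. Since $e^{t_0}>x/4$ and $\lambda\log4<1$, we have
\begin{equation}\label{eq:t0}
t_0\le t\le t_0+4b_2/x,\qquad\lambda t_0>s-1 .
\end{equation}
We now eliminate strictly dominated offers in three rounds.

(i) The offer $b_1^*=x+\lambda y$ has $t_0=T$. It earns $\CP_1$ at least $(r_1-b_1^*)T\ge xT^2$, whatever $b_2$ is. On the other hand, no level ever exceeds $\log^+\max\{b_1,b_2\}$, because lowering all higher levels to this value is permitted by the rule and benefits the ISP. An offer $b_1\le r_2$ therefore earns at most
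\[r_1\log r_2=(\lambda+o(1))xT^2 .\]
The function $(r_1-b)\log b$ increases on $[1,x]$, so an offer $b_1\in(r_2,x/2]$ earns at most
\[(r_1-\tfrac x2)(T-\log2)=x\big[T^2-(\log2-\tfrac12)T+o(T)\big].\]
Both bounds are below $xT^2$ for large $T$. Hence all offers $b_1\le x/2$ are strictly dominated.

(ii) Let $b_1>x/2$. The offer $0$ earns $\CP_2$ exactly $r_2\lambda t_0$. Consider an offer $b_2>0$. If $q_2=\lambda t$, then by \eqref{eq:t0} it earns at most
\[(r_2-b_2)\Big(\lambda t_0+\frac{4b_2}x\Big)\le r_2\lambda t_0-b_2\Big(\lambda t_0-\frac{4r_2}x\Big).\]
This is less than $r_2\lambda t_0$, because $\lambda t_0>1>4r_2/x$. If $q_2=\log b_2$, it earns at most the non-neutral surplus $(r_2-e^{s-1})(s-1)$, which is also less than $r_2\lambda t_0$. Hence $b_2=0$ is the unique best reply.

(iii) Against $b_2=0$, an offer $b_1>x/2$ earns $(r_1-e^t-\lambda e^{\lambda t})t$. This is strictly concave in $t>0$, and its derivative vanishes at $T$ by the choice of $r_1$. The unique best reply is $b_1^*$.

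Thus $(b_1^*,0)$ is the only equilibrium, and its levels are $(T,s)$. For $\CP_2$,
\[S(r_2,s)-w(r_2)=r_2-y+y/e=y\Big(\frac{1+s}e-1\Big).\]
For $\CP_1$, write $q_1^{NN}=T+\eta$. Convexity of $\theta$ gives $0\le\eta\le\xi/(x(2+T))$. Concavity of $S(r_1,\cdot)$ then gives
\[w(r_1)-S(r_1,T)\le\eta(r_1-x)=\eta(xT+\xi)\le\xi .\]
Therefore
\[\SU-\SU^{NN}\ge y\Big[\Big(\frac1e-\lambda\Big)(1+s)-1\Big],\]
which is positive for large $T$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:response}}
The set $Q_m$ and the ISP's cost are invariant under permutations of $q$. By the rearrangement inequality, some optimal vector is ordered according to the ranking, and so is constant on $B$. The stated vector maximizes $U_{\rm ISP}$ over all nonnegative vectors that are constant on $B$. It lies in $Q_m$, because $\log^+b_i\ge d(b)$ for $i\notin B$. \hfill\IEEEQED

\subsection{Proof of Proposition \ref{prop:pure}}
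At the stated profile, $B=\{k+1,\dots,n\}$ and the baseline is $0$. A CP with index $i>k$ cannot offer more than $r_{k+1}$, so it remains in $B$ after any deviation. The offers in $B$ then sum to at most $2r_{k+1}\le m$, and it still earns $0$.

Let $i\le k$. An offer below $r_{k+1}$ puts $\CP_i$ in $B$ together with $m-1$ zero offers, and earns $0$. An offer $b\ge r_{k+1}$ keeps it outside $B$ and earns $(r_i-b)\log^+b\ge0$. On $[0,r_i]$ this function is nondecreasing up to $b_i^{NN}$ and nonincreasing afterwards. The stated offer is therefore a best reply.

If all rates equal $r$, then $k$ CPs receive $\log^+r$ and the others receive $0$. Hence $\SU=kf(r)$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:quota}}
Fix an equilibrium, so that the offers are independent random variables. All levels lie in $[0,\log R]$. Hence each CP's utility and each term $S(r_i,q_i)$ is $O(1)$. Write $u_i(b)=(r_i-b)\log^+b$.

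Order the pairs $z=(b,i)\in[0,R]\times\{1,\dots,n\}$ by the ISP's ranking, denoted $\prec$. Let $\nu$ be the sum over $i$ of the laws of $(b_i,i)$. It has total mass $n$, and its atoms have mass at most $1$. For $\nu$-almost every $(b,i)$, the offer $b$ is a best reply of $\CP_i$. We call such pairs \emph{optimal}.

Let $F(z)=\nu\{z':z'\prec z\}$. For $h\ge0$, the set $\{F\le h\}$ is an initial segment of the order. Its mass is the supremum of $F(z)+\nu\{z\}$ over its points. If its complement is nonempty, its mass is also the infimum of $F$ over that complement. Thus
\begin{equation}\label{eq:quantile}
\min\{h,n\}\le\nu\{F\le h\}\le h+1 .
\end{equation}

Put $\gamma=1/(4R)$. Call a pair \emph{low} if $F\le(1-\gamma)m$, and \emph{high} if $F>2m$. Every pair above a high pair is high.

Suppose that $\CP_i$ offers $b$. The number $N$ of other CPs ranked below it is a sum of independent Bernoulli variables. Its mean $\mu$ lies in $[F(b,i)-1,F(b,i)]$, and its variance is at most $\mu$. Moreover, $i\in B$ exactly when $N\le m-1$. For a high pair we have $\mu\ge m$ and $m-1<\mu/2$. Chebyshev's inequality therefore gives
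\begin{align}
\Pr(i\notin B)&\le1/(\gamma^2m)&&\text{if $(b,i)$ is low},\label{eq:low}\\
\Pr(i\in B)&\le4/m&&\text{if $(b,i)$ is high}.\label{eq:high}
\end{align}
In particular, a feasible high pair $(b,i)$ earns $u_i(b)+O(1/m)$.

{\it Step 1: The expected baseline $\bar d$ is $O(1/m)$.}
Changing one offer changes the sum of the $m$ lowest offers by at most $R$, and so changes the baseline by at most $R/m$. Every CP receives at least the baseline. Thus the offer $0$ earns $\CP_i$ at least $r_i\bar d-O(1/m)$. By \eqref{eq:low}, a feasible low pair $(b,i)$ earns at most
\begin{equation}\label{eq:lowpay}
(r_i-b)\bar d+O(1/m).
\end{equation}
If some optimal low pair has $b\ge1/2$, comparing these two payoffs gives $\bar d=O(1/m)$.

Otherwise, $\nu$-almost every low pair has $b<1/2$. By \eqref{eq:quantile}, the number $N'$ of offers below $1/2$ then has mean $\mu'\ge(1-\gamma)m$. Since $(1-2\gamma)m\le(1-\gamma)\mu'$, Chebyshev's inequality gives
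\[\Pr\big(N'<(1-2\gamma)m\big)\le\frac1{\gamma^2\mu'}=O(1/m).\]
Outside this event the $m$ lowest offers sum to at most $m/2+2\gamma mR=m$, so the baseline is $0$. Again $\bar d=O(1/m)$.

{\it Step 2: Some $\CP_j$ with $r_j\ge p$ earns $O(1/m)$.}
By \eqref{eq:quantile}, the low pairs have mass at least $3m/4$. Each CP contributes at most $1$ to this mass. Hence at least $\lceil m/2\rceil$ CPs have an optimal low pair, and one of them has $r_j\ge p$. By \eqref{eq:lowpay} and Step 1, its equilibrium utility is $O(1/m)$.

{\it Step 3: Optimal high offers are large.}
Let $(b,i)$ be optimal and high, and put $\tilde b=\max\{b,1\}$.

Suppose that $\tilde b<p$. The CP from Step 2 can offer $b'=(\tilde b+p)/2$, and $(b',j)$ is high because $b'>b$. This deviation is not profitable, so $u_j(b')=O(1/m)$. Since $\log b'\ge(b'-1)/R$, we also have
\[u_j(b')\ge\frac{(p-\tilde b)^2}{4R}.\]
Thus $\tilde b\ge p-O(m^{-1/2})$, and this bound is trivial when $\tilde b\ge p$.

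Suppose next that $\tilde b<b_i^{NN}$. Then $(b_i^{NN},i)$ is also high. Since $b$ is a best reply and $u_i(b)=u_i(\tilde b)$, we get $u_i(b_i^{NN})-u_i(\tilde b)=O(1/m)$. For $v\in(1,R]$ we have $u_i''(v)=-1/v-r_i/v^2\le-1/R$, and $u_i'(b_i^{NN})=0$. Hence
\[u_i(b_i^{NN})-u_i(\tilde b)\ge\frac{(b_i^{NN}-\tilde b)^2}{2R}.\]
Thus in all cases $\tilde b\ge b_i^{NN}-O(m^{-1/2})$.

We have $e^{q_i^*}\le\max\{1,p,b_i^{NN}\}$, and $\log$ is $1$-Lipschitz on $[1,\infty)$. The two bounds therefore give
\begin{equation}\label{eq:large}
\log^+b\ge q_i^*-O(m^{-1/2}).
\end{equation}

{\it Step 4: Summation.}
The function $S(r_i,\cdot)$ is nondecreasing and $R$-Lipschitz on $[0,\log^+r_i]$. This interval contains $q_i^*$, and it contains $\log^+b$ for every feasible offer $b$. By \eqref{eq:high} and \eqref{eq:large}, every optimal high pair satisfies
\[\E[S(r_i,q_i)\mid b_i=b]\ge S(r_i,q_i^*)-O(m^{-1/2}).\]
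For pairs that are not high, the same inequality holds with error $O(1)$. Their mass is at most $2m+1$ by \eqref{eq:quantile}. Integrating with respect to $\nu$ proves the theorem. \hfill\IEEEQED

\subsection{Proof of Corollary \ref{cor:quota}}
The error term in Theorem~\ref{thm:quota} is $O(n^{3/4})$.

{\it Part 1:} Since $q_i^{NN}\le q_i^*\le\log^+r_i$, we have $S(r_i,q_i^*)\ge w(r_i)$ for all $i$.

{\it Part 2:} Here $p=r_i$, so $q_i^*=\log^+r_i$ for all $i$.

{\it Part 3:} We have $q_i^*\ge\log r_0$ for all $i$. Also $q^{NN}(r')<\log r_0$, because $r'<\theta(\log r_0)$. For each CP with $r_i\le r'$,
\[S(r_i,q_i^*)-w(r_i)\ge\int_{q^{NN}(r')}^{\log r_0}(r_0-e^t)\,dt>0 .\]
The corresponding difference is nonnegative for the other CPs. Take $\delta$ to be $\alpha$ times this integral. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:classes}}
Let $J=\lceil n^{1/4}\rceil$ and $m=\lceil\max\{\sqrt n,2R\}\rceil$. Divide $(0,R]$ into $J$ equal intervals, and group the CPs by the interval containing their rate. Impose $Q_m$ on each class with more than $m$ members. Impose $Q_1$, that is, no restriction, on the other nonempty classes.

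The ISP's problem separates over classes, and each CP's utility depends only on the offers in its class. A profile is therefore an equilibrium exactly when its restriction to each class is one. A pure equilibrium exists, by Proposition~\ref{prop:pure} for the large classes and by using non-neutral offers in the small ones.

The small classes contain at most $Jm$ CPs, so they lose $O(Jm)$ relative to the first best. In a large class, the rate $p$ of Theorem~\ref{thm:quota} is within $R/J$ of every rate in the class. Hence $q_i^*\ge\log^+r_i-R/J$ and $S(r_i,q_i^*)\ge f(r_i)-R^2/J$. Applying Theorem~\ref{thm:quota} to each large class and summing gives
\[\SU^{FB}-\SU=O\Big(Jm+\frac n{\sqrt m}+\frac nJ\Big)=O(n^{3/4}).\]
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:43}}
By Lemma~\ref{lem:w}(3), every outcome satisfies $\SU\le\SU^{FB}\le\frac43\SU^{NN}$. Given $\epsilon>0$, the same lemma provides $r\in(1,2]$ with $f(r)/w(r)>\frac43-\frac\epsilon2$. Take $n$ CPs with this rate, and let $m=\lceil\sqrt n\rceil$. For $n\ge16$, Proposition~\ref{prop:pure} gives a pure equilibrium. By Corollary~\ref{cor:quota}(2), every equilibrium satisfies
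\[\frac{\SU}{\SU^{NN}}\ge\frac{f(r)-O(n^{-1/4})}{w(r)},\]
which exceeds $\frac43-\epsilon$ for large $n$. \hfill\IEEEQED

\subsection{Proof of Proposition \ref{prop:cp}}
Let $q$ be the ISP's response to $b$. Its utility at $tq$, for $t\in[0,1]$, is maximized at $t=1$. The derivative there is nonnegative, so $\sum_i(b_i-e^{q_i})q_i\ge0$. Hence
\[\sum_i(r_i-b_i)q_i\le\sum_i(r_i-e^{q_i})q_i .\]
The $i$-th term on the right has the unique maximizer $q_i^{NN}$, and its maximum is the non-neutral surplus of $\CP_i$. \hfill\IEEEQED

\end{document}
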